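# Age of Information in Multiple Sensing: Dependent Arrivals and the Optimal Feedback-Free Schedule for Identical Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor can keep its picture of a source fresh by collecting status updates from several servers. We study one source and $n$ preemptive servers with exponential service times. Javani, Zorgui and Wang found the average age of information (AoI) when identical servers sense the source at independent Poisson times. We first extend their formula to renewal sensing events that are shared among heterogeneous servers in a stationary way, independently of the event times. We then find the best sensing times for identical servers. Among all feedback-free schemes of total rate at most $\Lambda$, equally spaced updates assigned in cyclic order minimize the long-run probability that the age exceeds $x$, for every $x$ at once. With service rate $\mu$, the minimum average AoI is

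$$\Delta^*=\frac1{2\Lambda}+\frac1{n\mu}+\sum_{k=1}^{n-1}\frac{1-e^{-k(k+1)\mu/(2\Lambda)}}{k(k+1)\mu}.$$

In the same network, feedback strictly improves on $\Delta^*$ if and only if $n\ge2$. However, no causal scheme of rate at most $\Lambda$ has average AoI below $\frac{\sqrt\pi}{2}\Delta^*\approx0.886\,\Delta^*$.

## I. Introduction

In environmental monitoring, vehicular networks and price reporting, the same quantity is often observed by several devices that report to one monitor. Their reports are useful only while they are recent. The age of information (AoI), introduced in [1], measures this by the time since the newest delivered update was generated.

Javani, Zorgui and Wang [2] modeled such a system by $n$ last-come-first-serve (LCFS) servers with preemption in service. Their main theorem is a closed form for the average AoI when each server senses a single source at independent Poisson times of rate $\lambda$ and serves at exponential rate $\mu$. This leaves two questions. What is the AoI when sensing is neither Poisson nor independent? And how small can the AoI be made with the same servers and the same number of updates?

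The model of [2] was extended in [3] by algorithms for multiple sources and for heterogeneous servers. For first-come-first-serve queues with Poisson arrivals, [4] writes the age as the minimum of the per-server ages and multiplies their tail probabilities. A pool of servers with one Poisson stream was analyzed in [5], where the oldest update is preempted, and the age distribution in the Erlang loss system was studied in [6]. All these works assume Poisson arrivals.

Renewal arrivals were considered in [7] for one server and for infinitely many servers. That paper shows that periodic generation minimizes the average AoI of one preemptive exponential server among renewal processes. In [8], preemptive last-generated-first-served scheduling is shown to be age-optimal for exponential servers when the generation times are given. Statistical age bounds for periodic arrivals with round-robin scheduling appear in [9], and rate-constrained sampling with feedback on a single slotted link is studied in [10]. To our knowledge, the optimal generation times for $n$ preemptive servers have not been determined for any finite $n\ge2$.

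In this paper, we consider a single source and exponential service, and we prove three results.

- **The formula.** Theorem 1 gives the average AoI for heterogeneous servers when sensing events form a renewal process and each event is seen by a random set of servers. The sets may be any stationary sequence independent of the event times. The main theorem of [2] is a special case.
- **The optimum without feedback.** For identical servers, Theorem 2 identifies a schedule that minimizes the age in stochastic order among all feedback-free schemes with a given rate. The competing schemes need not be renewal, stationary or independent across servers. The minimum is strictly below the value in [2], and their ratio tends to $1/2$ as $\lambda/\mu\to0$.
- **The value of feedback.** For identical servers, Theorems 3 and 4 show that feedback helps exactly when $n\ge2$, and never by more than $11.4\%$.

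Section II describes the model and expresses the age through a first-delivery time. Section III derives the general formula. Section IV treats the minimum AoI, first without and then with feedback. Section V concludes.

## II. System Model and Preliminaries

Notation: $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. Empty sums are $0$ and empty products are $1$.

An update is generated at the moment it arrives at a server, and it replaces any update in service there. Server $j\in[n]$ has exponential service times of rate $\mu_j>0$. We call the network *homogeneous* if $\mu_j=\mu$ for all $j$; this places no condition on the arrivals. The age $\Delta(t)$ is $t$ minus the generation time of the newest update delivered by time $t$. The servers start empty and $\Delta(0)=0$.

We realize the service times by independent Poisson processes of *ticks*, of rate $\mu_j$ at server $j$. A tick delivers the update held just before it, if there is one. This standard construction plays the role of the fake updates in [2], [5].

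A *sensing scheme* specifies the arrival times at every server.

- It is *feedback-free* if the arrivals are independent of the ticks.
- It is *causal* if the arrivals are adapted to a filtration in which the ticks are independent Poisson processes. A causal scheme may therefore observe every delivery instantly.
- It has *rate at most* $\Lambda$ if $\limsup_{T\to\infty}\mathbb E N(T)/T\le\Lambda$, where $N(T)$ counts the arrivals at all servers in $(0,T]$.

The scheme of [2] is feedback-free and has rate $n\lambda$. The average AoI and the violation probability are

$$\Delta=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\Delta(t)\,dt,\qquad V(x)=\liminf_{T\to\infty}\frac1T\int_0^T P(\Delta(t)>x)\,dt .$$

For $s>0$, let $R_j(s)$ be the time from $s$ to the first arrival at server $j$ at or after $s$. We say that server $j$ is *loaded* at lag $u$ if $R_j(s)\le u$. Let $\tau(s)$ be the least $u$ such that some server $j$ with $R_j(s)<u$ ticks at time $s+u$. Put

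$$G_T(x)=\frac1T\int_0^T P(\tau(s)>x)\,ds .$$

**Lemma 1.** *For every scheme, $\Delta(s+x)>x$ if and only if $\tau(s)>x$. Consequently $V(x)=\liminf_T G_T(x)$ and $\Delta\ge\int_0^\infty V(x)\,dx$. For a feedback-free scheme,*

$$P(\tau(s)>x\mid\text{arrivals})=\exp\Big(-\sum_{j=1}^n\mu_j\,(x-R_j(s))^+\Big).\tag{1}$$

*Proof.* We have $\Delta(s+x)\le x$ exactly when an update generated at or after $s$ is delivered by time $s+x$. At server $j$, such a delivery needs a tick after $s+R_j(s)$. The first such tick does deliver one, because preemption only replaces an update by a newer one. This proves the equivalence.

The time average defining $V(x)$ differs from $G_T(x)$ by at most $x/T$, and the bound on $\Delta$ follows from Fatou's lemma. Finally, (1) is the probability that no server $j$ ticks in $(s+R_j(s),s+x]$. ∎

Under any other queueing discipline at the servers, $\tau(s)>x$ still implies $\Delta(s+x)>x$. The lower bounds of Section IV therefore hold for those disciplines too.

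## III. AoI with Dependent Sensing

In this section, sensing events form a stationary renewal process. Its gap $X>0$ satisfies $\mathbb EX^2<\infty$ and has transform $\varphi(z)=\mathbb Ee^{-zX}$. The $l$-th event produces an arrival at each server of a nonempty set $C_l\subseteq[n]$. The sequence $(C_l)$ is stationary and independent of the event times, and the scheme is feedback-free.

For $A\subseteq[n]$, write $\mu_A=\sum_{j\in A}\mu_j$. Let $M_k=\mu_{C_1\cup\dots\cup C_k}$. The next theorem decomposes the age in the same way as the infinite-server formula in [7, Lemma 6].

**Theorem 1.** *Under these assumptions,*

$$\Delta=\frac{\mathbb EX^2}{2\mathbb EX}+\sum_{k\ge1}\mathbb E\Big[\frac{1-\varphi(M_k)}{M_k}\prod_{l=1}^{k-1}\varphi(M_l)\Big].\tag{2}$$

*The series has the following finite forms, where $\varphi_k=\varphi(k\mu)$.*

*(a) If the sets are i.i.d. copies of $C$, the series equals $\mathbb E\,m_C$, where*

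$$m_A=\frac{(1-\varphi(\mu_A))/\mu_A+\varphi(\mu_A)\sum_{B\supsetneq A}P(A\cup C=B)\,m_B}{1-\varphi(\mu_A)P(C\subseteq A)} .$$

*(b) If the network is homogeneous and each event independently goes to one uniformly chosen server, then*

$$\Delta=\frac{\mathbb EX^2}{2\mathbb EX}+\sum_{k=1}^n\frac{n(1-\varphi_k)}{k\mu\,(n-k\varphi_k)}\prod_{l=1}^{k-1}\frac{(n-l)\varphi_l}{n-l\varphi_l}.\tag{3}$$

*(c) If the network is homogeneous and the events go to single servers in cyclic order, from a uniformly chosen first server, then*

$$\Delta=\frac{\mathbb EX^2}{2\mathbb EX}+\frac1{n\mu}+\sum_{k=1}^{n-1}\frac{1-\varphi_1\cdots\varphi_k}{k(k+1)\mu}.\tag{4}$$

*Proof.* By stationarity, the law of $\tau(s)$ does not depend on $s$. Lemma 1 then gives $\mathbb E\Delta(t)=\int_0^tP(\tau>x)\,dx\to\mathbb E\tau$.

The first event after $s$ occurs after mean time $\mathbb EX^2/(2\mathbb EX)$, and the subsequent gaps are independent copies of $X$. By (1), the conditional hazard rate of $\tau$ between the $k$-th and $(k+1)$-st events is $M_k$. Given the sets, $\tau$ outlasts the first $k-1$ gaps with probability $\prod_{l<k}\varphi(M_l)$. It then spends mean time $(1-\varphi(M_k))/M_k$ in the $k$-th gap. Summing over $k$ proves (2).

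For (a), let $m_A$ be the series conditioned on $C_1=A$. It is at most $1/\min_j\mu_j$. Conditioning on $C_2$ gives

$$m_A=\frac{1-\varphi(\mu_A)}{\mu_A}+\varphi(\mu_A)\,\mathbb E\,m_{A\cup C},$$

which we solve for $m_A$.

In case (b), $m_A$ depends only on $k=|A|$, and the recursion becomes

$$m_k=\frac{n(1-\varphi_k)}{k\mu(n-k\varphi_k)}+\frac{(n-k)\varphi_k}{n-k\varphi_k}\,m_{k+1}.$$

The last term vanishes at $k=n$. Iterating from $k=1$ gives (3).

In case (c), $M_k=\min(k,n)\mu$. Put $\theta_k=\prod_{l<k}\varphi_l$. Summing the geometric tail $k\ge n$ turns the series into the left side of

$$\sum_{k=1}^{n-1}\frac{\theta_k-\theta_{k+1}}{k\mu}+\frac{\theta_n}{n\mu}=\frac1{n\mu}+\sum_{k=1}^{n-1}\frac{1-\theta_{k+1}}{k(k+1)\mu}.\tag{5}$$

Identity (5) holds for any sequence with $\theta_1=1$, by summation by parts. This proves (4). ∎

When $X$ is exponential with rate $n\lambda$, the servers in case (b) receive independent Poisson streams. Then $\varphi_k=n\lambda/(n\lambda+k\mu)$, and (3) becomes

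$$\Delta_{\rm P}=\frac1{n\lambda}+\sum_{k=1}^n\frac1{(n-k)\lambda+k\mu}\prod_{l=1}^{k-1}\frac{(n-l)\lambda}{(n-l)\lambda+l\mu}.\tag{6}$$

This agrees term by term with [2, Theorem 1]. With exponential $X$, (4) recovers the formula of [5].

## IV. Minimum AoI in Homogeneous Networks

Throughout this section, $\mu_j=\mu$ and $\Lambda>0$. The *staggered scheme* generates one update every $1/\Lambda$ time units, with a uniform phase, and assigns the updates to the servers in cyclic order. Each server thus senses with period $n/\Lambda$ and needs only a fixed offset. By (1) and (4), its violation probability and average AoI are

$$V^*(x;\Lambda)=\int_0^1\exp\Big(-\mu\sum_{k=0}^{n-1}\Big(x-\frac{k+v}{\Lambda}\Big)^+\Big)dv,\tag{7}$$

$$\Delta^*=\frac1{2\Lambda}+\frac1{n\mu}+\sum_{k=1}^{n-1}\frac{1-e^{-k(k+1)\mu/(2\Lambda)}}{k(k+1)\mu}.\tag{8}$$

With $V^*(x;0)=1$, the function $V^*(x;\cdot)$ is continuous and nonincreasing on $[0,\infty)$.

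### A. Sensing Without Feedback

The optimality of regular arrivals is a classical theme in queueing [11]. For energies that are sums over pairs of points, it follows from Jensen's inequality applied to $k$-step spacings; see, for example, [12]. The quantity (1) is not a sum over pairs. To reach that Jensen step, we first move the arrivals apart by a Lindley-type recursion and integrate only over the gaps that remain.

**Lemma 2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, convex and nonincreasing. Let $(t_i)_{i\in\mathbb Z}$ be nondecreasing with $t_{i+N}=t_i+Nh$, where $N\ge1$ and $h>0$. Define*

$$Y(s)=\sum_{k=0}^{n-1}\psi(t_{i+k}-s)\quad(t_{i-1}<s\le t_i),\qquad Y^*(v)=\sum_{k=0}^{n-1}\psi(kh+v).$$

*Then*

$$\int_0^{Nh}e^{-Y(s)}ds\ \ge\ N\int_0^he^{-Y^*(v)}dv .$$

*Proof.* For $z\ge0$ we have $e^{-z}=\int_0^\infty e^{-a}(a-z)^+da$. It is therefore enough to prove the inequality with $(a-z)^+$ in place of $e^{-z}$, for each fixed $a$. Since $Y^*$ is nonincreasing, there is $d\in[0,h]$ such that

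$$\int_0^h(a-Y^*)^+=\int_d^h(a-Y^*).$$

Define

$$b_i=\min_{l\ge i}\big(t_l-(l-i)d\big).$$

The minimum exists because $d\le h$, so replacing $l$ by $l+N$ does not decrease the expression. These points satisfy

$$b_i\le t_i,\qquad b_{i+N}=b_i+Nh,\qquad b_{i-1}=\min(t_{i-1},\,b_i-d).$$

The intervals $J_i=(b_{i-1},b_i-d)$, $i\in[N]$, are disjoint and lie in one period of $Y$. Their total length is $N(h-d)$. If $J_i$ is nonempty, then $b_{i-1}=t_{i-1}$, so $J_i\subseteq(t_{i-1},t_i]$. As $\psi$ is nonincreasing,

$$Y(s)\le\sum_{k=0}^{n-1}\psi(b_{i+k}-s)\qquad(s\in J_i).$$

Let $\Psi(u)=\int_0^u\psi$ and $D_{i,k}=b_{i+k}-b_i$. Integrating, and then using periodicity in $i$ and $\Psi(D_{i,0})=0$, we get

$$\begin{aligned}\sum_{i=1}^N\int_{J_i}Y&\le\sum_{i=1}^N\sum_{k=0}^{n-1}\big[\Psi(D_{i-1,k+1})-\Psi(D_{i,k}+d)\big]\\&=\sum_{i=1}^N\Big[\Psi(D_{i,n})-\sum_{k=0}^{n-1}\big(\Psi(D_{i,k}+d)-\Psi(D_{i,k})\big)\Big].\end{aligned}$$

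The function $\Psi$ is concave, and $u\mapsto\Psi(u+d)-\Psi(u)=\int_0^d\psi(u+v)\,dv$ is convex. The average of $D_{i,k}$ over $i\in[N]$ is $kh$. Jensen's inequality therefore gives

$$\sum_{i=1}^N\int_{J_i}Y\le N\sum_{k=0}^{n-1}\big[\Psi((k+1)h)-\Psi(kh+d)\big]=N\int_d^hY^*.$$

It follows that

$$\int_0^{Nh}(a-Y)^+\ge\sum_{i=1}^N\int_{J_i}(a-Y)\ge N\int_d^h(a-Y^*)=N\int_0^h(a-Y^*)^+ .\qquad∎$$

**Theorem 2.** *In a homogeneous network, every feedback-free scheme of rate at most $\Lambda$ satisfies*

$$V(x)\ge V^*(x;\Lambda)\quad\text{for all }x\ge0,\qquad\text{and}\qquad\Delta\ge\Delta^* .$$

*The staggered scheme attains all these bounds.*

*Proof.* Fix $x$ and $L>x$, and put $\psi(u)=\mu(x-u)^+$. The quantity

$$Z=\int_0^{L-x}\exp\Big(-\sum_{j=1}^n\psi(R_j(s))\Big)ds$$

depends only on the arrivals in $(0,L]$.

*Deterministic arrivals.* Suppose there are $N\ge1$ arrivals in $(0,L]$. Extend their times with period $L$ to a sequence $(t_i)$, and set $h=L/N$. For $0<s\le L-x$, the nonzero terms $\psi(R_j(s))$ come from at most $n$ distinct arrivals in $[s,L)$. Their sum is at most the sum over the $n$ earliest points $t_i\ge s$, which is $Y(s)$. This step reflects the optimality of serving the newest updates, as in [8]. Lemma 2 and $e^{-Y}\le1$ now give

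$$Z+x\ge L\,V^*(x;N/L).\tag{9}$$

The same inequality is trivial for $N=0$.

*Random arrivals.* Concatenate $r$ independent copies of the arrivals in $(0,L]$, with values $Z_1,\dots,Z_r$ and counts $N_1,\dots,N_r$. Apply (9) on $(0,rL]$. Each of the $r-1$ junctions contributes at most $x$ to the integral, so

$$\sum_{i=1}^r(Z_i+x)\ge rL\,V^*\Big(x;\frac{N_1+\dots+N_r}{rL}\Big).$$

Divide by $r$ and let $r\to\infty$. The strong law of large numbers and the continuity of $V^*$ yield

$$\mathbb EZ+x\ge L\,V^*\big(x;\mathbb EN(L)/L\big).$$

By (1), $\mathbb EZ=(L-x)G_{L-x}(x)$. Dividing by $L$ and letting $L\to\infty$ gives $V(x)\ge V^*(x;\Lambda)$. Integrating over $x$ and using Lemma 1 gives $\Delta\ge\Delta^*$. Attainment follows from (7) and (8). ∎

For $\Lambda=n\lambda$, the improvement over (6) is strict. Indeed, if each server senses with period $1/\lambda$ and an independent uniform phase, the $R_j$ are independent and uniform on $[0,1/\lambda]$. They are strictly smaller in stochastic order than exponential variables of rate $\lambda$. By (1), this scheme has average AoI below $\Delta_{\rm P}$, and by Theorem 2 its average AoI is at least $\Delta^*$. Formulas (6) and (8) also show that $\Delta^*/\Delta_{\rm P}\to1/2$ as $\lambda/\mu\to0$, for each $n$.

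### B. Sensing With Feedback

We now let the scheme react to deliveries. To compare the resulting lower bound with $\Delta^*$, we need an inequality between two series. Let $f(y)=(1-e^{-y})/y$, with $f(0)=1$.

**Lemma 3.** *For $c>0$, let $y_k=ck(k+1)/2$, and set*

$$\Sigma_1=\sum_{k\ge0}f(y_k),\qquad\Sigma_2=\sum_{k\ge0}\frac1{1+y_k}.$$

*Then $\Sigma_1\le\frac2{\sqrt\pi}\Sigma_2$.*

*Proof.* **Case I.** $c\ge3$. We have $\sum_{k\ge1}1/y_k=2/c$, and $y_k\ge c$ for $k\ge1$. Hence $\Sigma_1\le1+2/c$ and $\Sigma_2\ge1+2/(1+c)$. The ratio is at most $1+2/(c^2+3c)\le10/9<2/\sqrt\pi$.

**Case II.** $c<3$. Put $\varepsilon=c/8<3/8$ and $w=\sqrt{(1-\varepsilon)/\varepsilon}>\sqrt{5/3}$. Then $y_k=4\varepsilon(k+\frac12)^2-\varepsilon$. The partial fraction expansion of $\tanh$ gives

$$\Sigma_2=\frac1{4\varepsilon}\sum_{k\ge0}\frac1{(k+\frac12)^2+w^2/4}=\frac{\pi\tanh(\pi w/2)}{4\sqrt{\varepsilon(1-\varepsilon)}}.$$

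For $b>0$, Poisson summation and the alternating series bound give

$$\sum_{k\ge0}e^{-b(k+1/2)^2}=\frac12\sqrt{\frac\pi b}\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2/b}\le\frac12\sqrt{\frac\pi b}.$$

Since $f(y)=\int_0^1e^{-ty}dt$, taking $b=4\varepsilon t$ and $t=v^2$ yields

$$\Sigma_1\le\frac{\sqrt\pi}{2\sqrt\varepsilon}\,W,\qquad W=\int_0^1e^{\varepsilon v^2}dv .$$

It remains to show that $\sqrt{1-\varepsilon}\,W\le\tanh(\pi w/2)$. By convexity of the exponential, $W\le1+(e^\varepsilon-1)/3\le1+0.405\,\varepsilon$ for $\varepsilon\le3/8$. Thus

$$\sqrt{1-\varepsilon}\,W\le(1-\varepsilon/2)(1+0.405\,\varepsilon)\le1-0.095\,\varepsilon .$$

On the other side, $(1+w^2)\varepsilon=1$. The function $2(1+w^2)e^{-\pi w}$ is decreasing and is below $0.093$ at $w=\sqrt{5/3}$. Hence

$$\tanh(\pi w/2)\ge1-2e^{-\pi w}\ge1-0.093\,\varepsilon .\qquad∎$$

**Theorem 3.** *In a homogeneous network, every causal scheme of rate at most $\Lambda$ satisfies*

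$$\Delta\ \ge\ \underline\Delta:=\frac1{n\mu}+\sum_{k=0}^{n-1}\frac1{2\Lambda+k(k+1)\mu}\ \ge\ \frac{\sqrt\pi}2\,\Delta^*.\tag{10}$$

*Proof.* Since $\underline\Delta$ is continuous in $\Lambda$, we may assume for the first inequality that $\limsup\mathbb EN(T)/T<\Lambda$.

*Step 1: differential inequalities.* Fix $x>0$ and take $T$ large enough that $\mathbb EN(T+x)\le\Lambda T$. Let $s$ be uniform on $(0,T)$ and independent of the system. Let $K(u)$ be the number of servers loaded at lag $u$, and let $I(u)=\mathbf 1\{\tau(s)>u\}$. Define

$$G(u)=\mathbb EI(u)=G_T(u),\qquad B_k(u)=\mathbb E[(k-K(u))I(u)] .$$

Then $B_{k+1}=B_k+G$ and $B_n\ge0$. Almost surely $K(0)=0$, so $G(0)=B_1(0)=1$.

For $0\le u<u'\le x$, a given arrival lies in $(s+u,s+u']$ for a set of $s$ of length at most $u'-u$. The expected number of arrivals in this interval is therefore at most $\Lambda(u'-u)$. Each arrival lowers $(k-K)I$ by at most one.

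By causality, the loaded servers tick with total intensity $\mu K$, and such a tick sets $I$ to zero. The compensation formula now shows that $G$ and $B_k$ are Lipschitz on $[0,x]$ and that, almost everywhere,

$$G'=-\mu\,\mathbb E[KI]=\mu B_k-k\mu G,\tag{11}$$

$$B_k'\ge-\Lambda-\mu\,\mathbb E[K(k-K)I]\ge-\Lambda-(k-1)\mu B_k.\tag{12}$$

The last step uses $(k-K)(k-1-K)\ge0$, which holds because $K$ is an integer.

*Step 2: comparison.* Set $u_0=0$ and $p_0=1$. For $k=1,\dots,n$, let $\alpha_k$ and $\beta_k$ solve

$$\alpha_k'=-\Lambda-(k-1)\mu\alpha_k,\quad\alpha_k(u_{k-1})=p_{k-1},\qquad\beta_k'=\Lambda-k\mu\beta_k,\quad\beta_k(u_{k-1})=0 .$$

Let $u_k$ be the first zero of $\alpha_k$ after $u_{k-1}$, and let $p_k=\beta_k(u_k)$. Define a continuous function $g$ by

$$g=\alpha_k+\beta_k\ \text{ on }[u_{k-1},u_k],\qquad g(u)=p_ne^{-n\mu(u-u_n)}\ \text{ for }u\ge u_n .$$

On the $k$-th interval, $g'=\mu\alpha_k-k\mu g$.

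We show by induction over the intervals that $G\ge g$ on $[0,x]$. Suppose that $B_k$ and $G$ are both at least $p_{k-1}$ at $u_{k-1}$, as is true for $k=1$. Then (12) gives $B_k\ge\alpha_k$ on the $k$-th interval, and (11) gives $G\ge g$ there. At $u_k$ we obtain $G\ge p_k$ and $B_{k+1}=B_k+G\ge p_k$, which continues the induction. Beyond $u_n$, (11) and $B_n\ge0$ give $G'\ge-n\mu G$, so again $G\ge g$.

The function $g$ does not depend on $x$ or $T$. Lemma 1 therefore gives $\Delta\ge\int_0^\infty g$.

*Step 3: the integral of $g$.* Put $c=\mu/\Lambda$ and $\theta_k=\Lambda(u_k-u_{k-1})$. Then $\theta_1=1$ and $\int\alpha_1=1/(2\Lambda)$. Integrating each differential equation over its own interval gives

$$\int\beta_k=\frac{\theta_k-p_k}{k\mu},\qquad\int\alpha_{k+1}=\frac{p_k-\theta_{k+1}}{k\mu}.$$

The exponential tail of $g$ contributes $p_n/(n\mu)$. By (5),

$$\int_0^\infty g=\frac1{2\Lambda}+\frac1{n\mu}+\sum_{k=1}^{n-1}\frac{1-\theta_{k+1}}{k(k+1)\mu}.\tag{13}$$

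Solving the equations for $\beta_k$ and $\alpha_{k+1}$ gives

$$ckp_k=1-e^{-ck\theta_k}=e^{ck\theta_{k+1}}-1 .$$

For $z\ge0$ we have $\ln(2-e^{-z})\le z/(1+z)$. Indeed, both sides vanish at $0$, and their derivatives satisfy $1/(2e^z-1)\le1/(1+z)^2$. Taking $z=ck\theta_k$ yields $1/\theta_{k+1}\ge1/\theta_k+ck$. Hence $\theta_{k+1}\le1/(1+y_k)$, with $y_k$ as in Lemma 3. Substituting this in (13) proves $\Delta\ge\underline\Delta$.

*Step 4: comparison with $\Delta^*$.* Note that $2\Lambda/(n\mu)=\sum_{k\ge n}1/y_k$ and $f(y)\ge1/(1+y)$. From (8) and the definition of $\underline\Delta$,

$$2\Lambda\underline\Delta=\sum_{k<n}\frac1{1+y_k}+\sum_{k\ge n}\frac1{y_k}\ge\Sigma_2,$$

$$2\Lambda(\Delta^*-\underline\Delta)=\sum_{k<n}\Big(f(y_k)-\frac1{1+y_k}\Big)\le\Sigma_1-\Sigma_2 .$$

Thus $\Delta^*/\underline\Delta\le\Sigma_1/\Sigma_2\le2/\sqrt\pi$ by Lemma 3. ∎

For $n=1$, we have $\underline\Delta=\Delta^*$, so feedback does not help. The next theorem shows that this is the only such case. In particular, Theorem 2 needs its restriction to feedback-free schemes.

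**Theorem 4.** *In a homogeneous network with $n\ge2$, some causal scheme of rate $\Lambda$ has $\Delta<\Delta^*$.*

*Proof.* Let $h=1/\Lambda$ and $\gamma=1-e^{-\mu h}/2$. Choose $\delta$ with $0<\delta<h(1-\gamma)/\gamma$, so that $\delta<h$. Start from the cyclic schedule with update $l$ at time $t_l=lh$. Whenever $l$ is a multiple of $2n$ and update $l-1$ has been delivered by $t_l$, postpone update $l$ to $t_l+\delta$. This event has probability $1-e^{-\mu h}$ and is independent of the ticks after $t_l$. The rate is unchanged.

By Lemma 1, $\int_0^T\Delta(t)\,dt\le\int_0^T\tau(s)\,ds$. For the unmodified schedule, the time average of $\mathbb E\tau(s)$ is $\Delta^*$. It suffices to show that each postponement lowers $\int\mathbb E\tau(s)\,ds$ by a fixed positive amount.

Postponing update $l$ can affect $\tau(s)$ only for $s\in(t_{l-n},t_l+\delta]$, and no other postponement affects these $s$. For $s\le t_{l-1}$ nothing changes, because update $l-1$ has already been delivered. For the remaining $s$, define

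$$\eta(\delta)=\mathbb E\min\big(\delta+S_0,\ h+S_1,\ \dots,\ (n-1)h+S_{n-1}\big),$$

where the $S_k$ are independent exponential variables of rate $\mu$. Given the postponement, the mean of $s+\tau(s)-t_l$ is $\eta(\delta)$ on $(t_{l-1},t_l+\delta]$. In the unmodified schedule, it is $\eta(0)$ on $(t_{l-1},t_l]$ and $h+\eta(0)$ on $(t_l,t_l+\delta]$. The change in the integral is therefore

$$(h+\delta)\big(\eta(\delta)-\eta(0)\big)-\delta h .$$

The minimum in $\eta$ grows by at most $\delta$, and only on the event $S_0<h+S_1$, which has probability $\gamma$. The change is thus at most $\delta\big((h+\delta)\gamma-h\big)<0$. ∎

Table I compares the three formulas.

**Table I.** Average AoI for $\mu=1$ and $\Lambda=n\lambda$.

| $n$ | $\lambda$ | Independent Poisson (6) | Feedback-free optimum (8) | Causal lower bound (10) |
|---|---|---|---|---|
| 1 | 1 | 2.000 | 1.500 | 1.500 |
| 2 | 1 | 1.250 | 0.947 | 0.917 |
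| 4 | 1 | 0.805 | 0.638 | 0.596 |
| 4 | 0.1 | 3.381 | 2.209 | 2.082 |

## V. Conclusion

We studied one source monitored through $n$ preemptive exponential servers. We extended the AoI formula for independent Poisson sensing to renewal events shared among heterogeneous servers. For identical servers, we proved that staggered periodic sensing is optimal in stochastic order among feedback-free schemes of a given rate. We also showed that feedback lowers the resulting average AoI exactly when $n\ge2$, and by at most $11.4\%$.

We have not determined the exact optimum with feedback for $n\ge2$, nor whether the constant $\sqrt\pi/2$ can be improved. Optimal schedules for heterogeneous servers, multiple sources and non-exponential service are also left open.
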